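\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{\Large\textbf{The Sample Complexity of Causal Reinforcement Learning with Mediators under Persistent Confounding and Weak Treatment Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
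Mediators make it possible to learn policies from confounded offline data, but existing guarantees assume that the unmeasured confounder is redrawn at every step. We determine the cost of dropping this assumption. Suppose that the information carried from one step to the next, observed or not, takes $d$ values, and that the action changes each transition probability by a factor of at most $1+\eps\le2$. Let $\chi\ge\eps^2$ bound the $\chi^2$-divergence between mediator distributions, and let $H$ be the effective horizon. For a known mediator distribution, we show that choosing between stationary policies with a fixed small regret takes
\[
(1+\chi H/K)^{\Theta(K)}\ \text{trajectories},\qquad K=\min\{\eps d,\ \eps^2H\},
\]
once $K$ exceeds an absolute constant. For fixed $\chi$, learning is therefore polynomial in the horizon exactly when $K$ is bounded, however many hidden states there are. No mixing, proxy or observability condition is needed. Our estimator extrapolates a few derivatives of the policy value by linear programming and never fits the hidden dynamics. An unknown mediator distribution is handled by pessimism under single-policy coverage. Finally, memory in the policy is as costly as memory in the confounder: over long horizons, allowing $w\le1/\eps$ memory states multiplies the exponent by $w$, up to a logarithm.
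\end{abstract}

\section{Introduction}\label{sec:intro}
Offline reinforcement learning (RL) seeks a good policy from trajectories that were logged under another one. In observational data, the logged action often depends on unrecorded variables that also affect rewards and transitions. The front-door criterion \citep{pearl2009} removes the resulting bias when the action works only through an observed mediator. \citet{shi2022} used it for policy evaluation. \citet{wang2024} combined it with pessimism about the mediator distribution to learn policies in confounded mediated Markov decision processes (M2DPs).

The analysis of \citet{wang2024} assumes that the confounder is \emph{memoryless}: given the observed state, it is independent of the past. Their motivating example is coupon allocation in ride-sharing, where the confounders are storms, sporting events and transit strikes. Such conditions last for many decision periods. The observed process is then not Markov, and the Bellman equation on observed states fails. Policy values remain identified by importance weighting of the mediators, but the variance of these weights grows exponentially with the horizon.

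The same example has a second feature. \citet{wang2024} note that treatment effects in ride-sharing are typically between $0.5\%$ and $2\%$, and use this informally to support a coverage assumption. We ask whether weak effects can also make persistent confounding tractable. A small effect per step does not make the problem trivial, since over a long horizon it can change the normalized value of a policy by a constant.

\subsection{Contributions}
First, we characterize the sample complexity of this problem up to constants in the exponent (Theorem \ref{thm:law}). With $d$, $\eps$, $\chi$ and $H$ as in the abstract, its logarithm is of order
\begin{equation}\label{eq:law}
K\ln(1+\chi H/K),\qquad K=\min\{\eps d,\eps^2H\}.
\end{equation}
The number of hidden states enters only through the product $\eps d$. An arbitrarily large hidden system, which need not mix and need not be identifiable, can be handled with polynomially many trajectories when $\eps d$ is bounded. The lower bound applies to all algorithms and to trajectories of unlimited length.

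Second, we give an algorithm that attains \eqref{eq:law}. Along a path from the behavior policy to the target policy, the value is a rational function whose coefficients obey linear inequalities (Theorem \ref{thm:structure}). Its degree is about $d$, but the inequalities imply that $O(\eps d)$ derivatives determine it to constant accuracy. The mediator makes these derivatives estimable despite confounding (Theorem \ref{thm:eval}). Applying pessimism to the mediator distribution alone, as \citet{wang2024} proposed, then yields a regret bound that needs neither memoryless confounding nor an all-policy coverage assumption (Theorem \ref{thm:regret}). Actions and mediators may be continuous.

Third, we consider policies that keep $w$ internal states in order to track the confounder. The exponent is then at most of order $\eps dw$, and this is sharp up to a logarithm for long horizons and $w\le1/\eps$ (Theorem \ref{thm:memory}). In particular, there is a class of models in which stationary policies can be compared with polynomially many trajectories, while comparing two given finite-memory policies takes exponentially many.

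\subsection{Related Works}
Memoryless confounding is standard in causal RL \citep{kallus2020,wang2021,shi2022,fu2022,wang2024}. Proximal methods allow memory but need proxies that satisfy invertibility or completeness conditions \citep{tennenholtz2020,lu2022}. \citet{kausik2022} show that fitted Q-evaluation fails under confounders with memory, and treat static confounders under mixing and separation.

For partially observed processes with unconfounded logging, \citet{hu2023} obtain minimax rates whose exponent deteriorates with the product of the mixing time and the logarithm of the overlap constant. \citet{zhang2025} obtain polynomial bounds when observations reveal the hidden state and beliefs are covered, and \citet{jajoo2026} proves an exponential lower bound under history-dependent logging. We use neither mixing nor revealing conditions.

Several of our tools have precedents. Taylor expansions of the value in the policy appear in \citet{tang2020} and, for small treatment effects under mixing, in \citet{farias2022}. \citet{lai2026} estimate infinitesimal policy effects without observing the full state. Rationality of the value of a stationary policy is studied by \citet{muller2022}, and the insensitivity of finite chains to small relative perturbations goes back to \citet{hellman1970} and \citet{ocinneide1993}. Our change of discount factor resembles \citet{tang2021} and the binomial smoothing of \citet{orlitsky2016}. Likelihood-based pessimism follows \citet{uehara2022}. The lower bound uses an Ehrenfest urn, familiar from finite-memory estimation \citep{leighton1986}, and the duality between resilient functions and $L_1$ approximation \citep{dachman2015}. To our knowledge, the extrapolation bound in Lemma \ref{lem:extrap}, the law \eqref{eq:law} and the cost of policy memory are new.

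\subsection{Organization of the Paper}
Section \ref{sec:prelim} sets up the model. Section \ref{sec:method} describes the structure of the value and the two algorithms. Sections \ref{sec:theory} and \ref{sec:lower} contain the upper and lower bounds, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials.

\section{Preliminaries}\label{sec:prelim}
We first extend the confounded M2DP to confounders with memory. We then quantify the treatment effect and define the sample complexity. The letters $c$ and $C$ in bounds denote positive absolute constants that may change from line to line.

\subsection{Confounded MDP with Mediator and Memory}
At time $t$ there is a state $S_t$, an unmeasured confounder $C_t$, an action $A_t$, a mediator $M_t$ and a reward $R_t\in[0,1]$. The first four take values in standard Borel spaces. An unobserved \emph{carry-over variable} $X_t$ collects everything that step $t$ inherits from the past.

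\begin{assumption}[Front-door Model]\label{as:model}
The variable $X_t$ takes at most $d$ values. Starting from $X_0\sim\rho_0$, the offline process draws in turn
\begin{gather*}
(S_t,C_t)\sim p_c(\bullet|X_t),\qquad A_t\sim p_a(\bullet|S_t,C_t),\\
M_t\sim p_m(\bullet|S_t,A_t),\qquad (R_t,X_{t+1})\sim p_x(\bullet|S_t,C_t,M_t).
\end{gather*}
\end{assumption}

The choice $X_t=S_t$ gives the memoryless M2DP with finitely many states. The choice $X_t=(S_t,C_t)$ allows a finite confounder with arbitrary Markov dynamics. It may be static, periodic or slowly varying, and it may respond to past states and mediators. The dataset $\cD$ consists of $N$ independent trajectories $(S_t,A_t,M_t,R_t)_{0\le t<T}$.

A \emph{policy with memory $w$} has an internal state $Z_t$ with at most $w$ values, a fixed $Z_0$, and a deterministic update of $Z_{t+1}$ from $(Z_t,S_t)$. Running it replaces $p_a$ by $A_t\sim\pi(\bullet|Z_t,S_t)$. Stationary policies are the case $w=1$. We write $\E$ for expectation in the offline process and $\E^\pi$ for expectation under $\pi$. For $\zeta\in(0,1)$ let
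\[
J_\zeta(\pi)=(1-\zeta)\sum_{t\ge0}\zeta^t\,\E^\pi R_t\in[0,1].
\]
The objective is $J=J_\gamma$ for a given discount factor $\gamma$, and $H=1/(1-\gamma)$.

\subsection{Weak Treatment Effects and Sample Complexity}
Mediator distributions are identified with their densities relative to a fixed measure.

\begin{assumption}[Mediator Overlap]\label{as:overlap}
For all $s,a,a'$, the $\chi^2$-divergence of $p_m(\bullet|s,a)$ from $p_m(\bullet|s,a')$ is at most $\chi$.
\end{assumption}

\begin{assumption}[Treatment Effect]\label{as:weak}
For some $\eps\in(0,1]$ and all $s,c,a,a',x'$,
\[
\Prob\{X_{t+1}=x'\mid s,c,do(a)\}\le(1+\eps)\,\Prob\{X_{t+1}=x'\mid s,c,do(a')\},
\]
where $\Prob\{X_{t+1}=x'\mid s,c,do(a)\}=\int p_x(x'|s,c,m)\,p_m(m|s,a)\,dm$.
\end{assumption}

Assumption \ref{as:overlap} is implied by the positive floor on $p_m$ in \citet{wang2024}. Assumption \ref{as:weak} holds if the action changes the mediator density by a factor of at most $1+\eps$. It also holds if the mediator changes the transition probabilities by at most this factor. The effect on the immediate reward and the strength of confounding are unrestricted. Throughout,
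\[
\Lambda=1+\eps,\qquad \bar d=dw,\qquad K=\min\{\eps\bar d,\ \eps^2H\}.
\]

To separate the cost of memory from that of searching large classes, we define sample complexity through the simplest decision problem. A learner is told $(d,\eps,\chi,\gamma)$, the kernel $p_m$, and two policies $\pi_1,\pi_2$ with memory $w$. It sees $N$ trajectories of unlimited length and may output any history-dependent policy $\hat\pi$. Let $N_w^*$ be the least $N$ for which some learner guarantees
\[
\Prob\Big\{\max_{i=1,2}J(\pi_i)-J(\hat\pi)<1/16\Big\}\ge3/4
\]
for all such pairs of policies and all models satisfying Assumptions \ref{as:model}--\ref{as:weak}. Our upper bounds also cover larger policy classes, unknown $p_m$ and arbitrary accuracy.

\section{Pessimistic Causal Learning by Extrapolation}\label{sec:method}
We first connect the value of a policy to quantities that can be estimated with polynomial variance. We then turn this connection into algorithms for evaluation and for policy learning.

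\subsection{The Value of a Policy under Persistent Confounding}
Fix $\pi$ and compute its internal state along each logged trajectory. Define
\[
\xi_t=\frac{\int p_m(M_t|S_t,a)\,\pi(da|Z_t,S_t)}{p_m(M_t|S_t,A_t)}-1,\qquad
\prod_{j=0}^t(1+z\xi_j)=\sum_{l\ge0}e_l(t)z^l .
\]
At $z=1$ this product is the front-door importance weight. Its coefficients follow the recursion $e_l(t)=e_l(t-1)+\xi_te_{l-1}(t-1)$. Put
\begin{equation}\label{eq:coef}
c_l(\zeta)=(1-\zeta)\sum_{t\ge0}\zeta^t\,\E[R_te_l(t)].
\end{equation}
For $0\le i\le\bar d$ let $\psi_i(z)=(1+\eps z)^i(1-\eps z/\Lambda)^{\bar d-i}$. Let $\cR$ be the polytope of pairs of polynomials $(G,D)$ of the form
\[
G=\sum_i\{(1-z)\nu_i+z\nu_i'\}\psi_i,\qquad D=\sum_i\mu_i\psi_i,\qquad
\sum_i\mu_i=1,\quad 0\le\nu_i,\nu_i'\le\mu_i .
\]

\begin{theorem}[Rational representation]\label{thm:structure}
Under Assumptions \ref{as:model}--\ref{as:weak}, for every policy with memory $w$ and every $\zeta\in(0,1)$ there is $(G,D)\in\cR$ such that (i) $G(z)/D(z)=\sum_{l\ge0}c_l(\zeta)z^l$ near $z=0$, and (ii) $J_\zeta(\pi)=G(1)/D(1)$.
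\end{theorem}

The proof is in Supplementary \ref{pf:structure}. The series in (i) need not converge at $z=1$, so it cannot simply be truncated. The polynomials $G$ and $D$ can be, because their coefficients decay like binomial probabilities beyond degree $\eps\bar d$. The set $\cR$ does not depend on the horizon or on any mixing time.

\subsection{Pessimistic Rational Extrapolation}
Let $\hat c_l(\zeta)$ be the average of $(1-\zeta)\sum_{t<T}\zeta^tR_te_l(t)$ over the trajectories. For a power series $f=\sum f_lz^l$ write $\|f\|_{[k]}=\sum_{l\le k}|f_l|$. The basic step is the linear program
\begin{equation}\label{eq:lp}
(\hat G,\hat D)\in\argmin_{(G,D)\in\cR}\Big\|D\sum_{l\le k}\hat c_l(\zeta)z^l-G\Big\|_{[k]},
\qquad \hat J_\zeta=\hat G(1)/\hat D(1).
\end{equation}
This is a Pad\'e approximation with positivity constraints.

Using \eqref{eq:lp} at $\zeta=\gamma$ already gives the exponent $\eps\bar d$. To obtain the correct base in \eqref{eq:law}, we apply it at shorter horizons and recombine the results. For integers $0\le u\le v$, define weights $\omega_i$ by
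\[
\Prob\{\Bin(v,x)\ge u\}=\sum_{i=u}^v\omega_ix^i .
\]

\begin{algo}[Rational extrapolation]\label{alg:eval}
Input: trajectories, a mediator kernel, a policy $\pi$, and an accuracy $\delta\in(0,1/2]$.
\begin{enumerate}
\item If $\bar d\le\eps H$, set $v=\lfloor K\rfloor$, $u=\lfloor\delta(v+1)\rfloor$ and $k=\lceil11K+\log_2(3/\delta)\rceil$. Using \eqref{eq:lp}, output
\[
\hat J(\pi)=\sum_{i=u}^v\omega_i\,\frac{1-\gamma}{1-\gamma^{i+1}}\,\hat J_{\gamma^{i+1}} .
\]
\item Otherwise, set $T_0=\lceil H\ln(1/\delta)\rceil$ and $k=\lceil3\eps^2T_0+\log_2(3/\delta)\rceil$. Cut each trajectory to length $T_0$ and output $\hat J(\pi)=\sum_{l\le k}\hat c_l(\gamma)$.
\end{enumerate}
\end{algo}

When $p_m$ is unknown, it may be poorly estimated at actions that were rarely logged. We therefore evaluate each policy under its least favorable plausible mediator kernel.

\begin{algo}[Pessimistic rational extrapolation]\label{alg:learn}
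Input: the dataset $\cD$, a finite class $\Pi$ of policies with memory $w$, a finite class $\cP$ of mediator kernels, an accuracy $\delta$, and a level $\alpha\in(0,1)$.
\begin{enumerate}
\item Set $\iota=\ln(4|\Pi||\cP|/\alpha)$. Let $\ell(p)$ be the sum of $\ln p(M_t|S_t,A_t)$ over all data, and let $\hat\cP=\{p\in\cP:\ell(p)\ge\max_{p'\in\cP}\ell(p')-\iota\}$.
\item Form $B=\lceil192\iota\rceil$ disjoint blocks of $\lfloor N/B\rfloor$ trajectories. For each $(\pi,p)$, run Algorithm \ref{alg:eval} with kernel $p$ on every block, and let $\tilde J_p(\pi)$ be the median output.
\item Output $\hat\pi\in\argmax_{\pi\in\Pi}\min_{p\in\hat\cP}\tilde J_p(\pi)$.
\end{enumerate}
\end{algo}

Neither algorithm estimates the behavior policy, a Q-function or the hidden dynamics.

\section{Theoretical Guarantees}\label{sec:theory}
We begin with evaluation. For a sufficiently large absolute constant $C$, let $N_\delta$ be the smallest integer that is at least
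\[
\begin{cases}
\big\{2+\chi H/(1+\delta K)\big\}^{C\{K+\ln(1/\delta)\}}&\text{if }\bar d\le\eps H,\\[2pt]
\big\{2+\chi H/(1+K)\big\}^{C(1+K)\ln(1/\delta)}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[Evaluation error]\label{thm:eval}
Suppose Assumptions \ref{as:model}--\ref{as:weak} hold, $N\ge N_\delta$ and $T\ge H\ln N$. Then Algorithm \ref{alg:eval} with the true kernel satisfies $\E|\hat J(\pi)-J(\pi)|\le3\delta$.
\end{theorem}

The proof is in Supplementary \ref{pf:eval}. For fixed accuracy and bounded $K$, the sample size is polynomial in $\chi H$. In comparison, the ordinary importance weight at time $t$ can have second moment $(1+\chi)^{t+1}$.

For policy learning, let $\rho^\pi$ be the normalized discounted distribution of $(S_t,A_t)$ under $\pi$. Let $\rho^\cD$ be the offline distribution of $(S_t,A_t)$ averaged over $t<T$. The single-policy coverage coefficient is $\Gamma_\pi=\E_{\rho^\cD}(d\rho^\pi/d\rho^\cD)^2$, taken to be infinite if the density does not exist. It involves only observed variables.

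\begin{theorem}[Regret]\label{thm:regret}
Suppose Assumption \ref{as:model} holds, $p_m\in\cP$, and Assumptions \ref{as:overlap} and \ref{as:weak} hold with each $p\in\cP$ in place of $p_m$. Let $N\ge BN_\delta$ and $T\ge H\ln N$. With probability at least $1-\alpha$, Algorithm \ref{alg:learn} satisfies, for all $\pi\in\Pi$,
\[
J(\pi)-J(\hat\pi)\le48\delta+H\sqrt{12\,\Gamma_\pi\,\iota/N}.
\]
If $\cP=\{p_m\}$, the last term can be dropped.
\end{theorem}

The proof is in Supplementary \ref{pf:regret}. The costs of memory and of distributional shift add: $\Gamma_\pi$ does not multiply $N_\delta$. The sizes of $\Pi$ and $\cP$ enter only logarithmically, so with finite states and actions $\Pi$ may contain all deterministic stationary policies.

\section{Lower Bounds}\label{sec:lower}
Our main result is that the exponent and the base above cannot be improved in order.

\begin{theorem}[Sample complexity]\label{thm:law}
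Let $w=1$, $\chi\ge\eps^2$ and $K=\min\{\eps d,\eps^2H\}\ge C$. Then
\[
cK\ln(1+\chi H/K)\le\ln N_1^*\le CK\ln(1+\chi H/K).
\]
The lower bound holds with one observed state, binary actions and mediators, and the two constant policies.
\end{theorem}

The proof is in Supplementary \ref{pf:law}. Together with Theorem \ref{thm:regret}, it shows that for fixed $\chi$ and $H\to\infty$, $N_1^*$ is polynomial in $H$ if and only if $K$ stays bounded.

The construction explains the form of $K$. A hidden random walk turns an effect of size $\eps$ into one reliable bit, using about $1/\eps$ states and $1/\eps^2$ steps. The system therefore has room for an urn of about $\eps d$ such bits, and time for about $\eps^2H$. It fills the urn at hidden times and pays according to a function that is uncorrelated with any small set of the bits.

Poor coverage does not account for this cost. Under Assumption \ref{as:weak}, the discounted visitation probabilities of the hidden states under the behavior policy and under any stationary policy agree within a factor $e^{2\eps d}$, for every $H$ (see the end of Supplementary \ref{pf:structure}).

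Since the confounder persists, it is natural to let the policy remember past observations. This has a statistical cost even when only two known policies are compared.

\begin{theorem}[Cost of policy memory]\label{thm:memory}
Let $\chi\ge\eps^2$, $\eps d\ge C$, $w\ge6$ and $H\ge d^{40}$. Then
\[
c\min\Big\{d,\ \frac{\eps dw}{\ln(\eps dw)}\Big\}\ln H\le\ln N_w^*\le C\,\eps dw\,\ln(2+\chi H).
\]
\end{theorem}

The proof is in Supplementary \ref{pf:memory}. As an example, take $\chi=1$, $\eps=C/d$ and $H=d^{40}$. Then $N_1^*$ is polynomial in $d$, whereas $N_w^*\ge d^{cd}$ for $w=\lceil d\ln d\rceil$. The reason is that a policy with memory can amplify weak signals on the system's behalf.

\section{Discussion}\label{sec:disc}
With a mediator, the cost of persistent confounding is governed by $\min\{\eps d,\eps^2H\}$. A constrained rational extrapolation attains this cost, and pessimism is needed only for the mediator distribution.

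Several questions remain. Our bounds match only up to absolute constants in the exponent, which we have not optimized, and the lower bounds are stated at a fixed accuracy. Theorem \ref{thm:memory} leaves a logarithmic gap. The algorithms need upper bounds on $d$ and $\eps$, and Algorithm \ref{alg:learn} enumerates its two classes. Adapting to unknown $K$, searching over policies efficiently, and evaluating the method on data are left for future work.

\begin{thebibliography}{99}
\bibitem[Dachman-Soled et~al.(2015)]{dachman2015} Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015), ``Approximate resilience, monotonicity, and the complexity of agnostic learning,'' \textit{ACM-SIAM Symposium on Discrete Algorithms}.
\bibitem[Farias et~al.(2022)]{farias2022} Farias, V., Li, A., Peng, T., and Zheng, A. (2022), ``Markovian interference in experiments,'' \textit{Advances in Neural Information Processing Systems}, 35.
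\bibitem[Fu et~al.(2022)]{fu2022} Fu, Z., Qi, Z., Wang, Z., Yang, Z., Xu, Y., and Kosorok, M.~R. (2022), ``Offline reinforcement learning with instrumental variables in confounded Markov decision processes,'' arXiv:2209.08666.
\bibitem[Hellman and Cover(1970)]{hellman1970} Hellman, M.~E. and Cover, T.~M. (1970), ``Learning with finite memory,'' \textit{Annals of Mathematical Statistics}, 41, 765--782.
\bibitem[Hu and Wager(2023)]{hu2023} Hu, Y. and Wager, S. (2023), ``Off-policy evaluation in partially observed Markov decision processes under sequential ignorability,'' \textit{Annals of Statistics}, 51.
\bibitem[Jajoo(2026)]{jajoo2026} Jajoo, P. (2026), ``Exponential hardness of off-policy evaluation under history-dependent logging,'' arXiv:2609.19135.
\bibitem[Kallus and Zhou(2020)]{kallus2020} Kallus, N. and Zhou, A. (2020), ``Confounding-robust policy evaluation in infinite-horizon reinforcement learning,'' \textit{Advances in Neural Information Processing Systems}, 33.
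\bibitem[Kausik et~al.(2022)]{kausik2022} Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y., and Tewari, A. (2022), ``Offline policy evaluation and optimization under confounding,'' arXiv:2211.16583.
\bibitem[Lai and Wager(2026)]{lai2026} Lai, I. and Wager, S. (2026), ``Estimating dynamic infinitesimal policy effects under sequential unconfoundedness,'' arXiv:2604.05639.
\bibitem[Leighton and Rivest(1986)]{leighton1986} Leighton, F.~T. and Rivest, R.~L. (1986), ``Estimating a probability using finite memory,'' \textit{IEEE Transactions on Information Theory}, 32, 733--742.
\bibitem[Lu et~al.(2022)]{lu2022} Lu, M., Min, Y., Wang, Z., and Yang, Z. (2022), ``Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes,'' arXiv:2205.13589.
\bibitem[M\"uller and Mont\'ufar(2022)]{muller2022} M\"uller, J. and Mont\'ufar, G. (2022), ``The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs,'' \textit{International Conference on Learning Representations}.
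\bibitem[O'Cinneide(1993)]{ocinneide1993} O'Cinneide, C.~A. (1993), ``Entrywise perturbation theory and error analysis for Markov chains,'' \textit{Numerische Mathematik}, 65, 109--120.
\bibitem[O'Donnell(2014)]{odonnell2014} O'Donnell, R. (2014), \textit{Analysis of Boolean Functions}, Cambridge University Press.
\bibitem[Orlitsky et~al.(2016)]{orlitsky2016} Orlitsky, A., Suresh, A.~T., and Wu, Y. (2016), ``Optimal prediction of the number of unseen species,'' \textit{Proceedings of the National Academy of Sciences}, 113.
\bibitem[Pearl(2009)]{pearl2009} Pearl, J. (2009), \textit{Causality}, Cambridge University Press.
\bibitem[Shi et~al.(2022)]{shi2022} Shi, C., Zhu, J., Ye, S., Luo, S., Zhu, H., and Song, R. (2022), ``Off-policy confidence interval estimation with confounded Markov decision process,'' \textit{Journal of the American Statistical Association}.
\bibitem[Tang et~al.(2021)]{tang2021} Tang, Y., Rowland, M., Munos, R., and Valko, M. (2021), ``Taylor expansion of discount factors,'' \textit{International Conference on Machine Learning}.
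\bibitem[Tang et~al.(2020)]{tang2020} Tang, Y., Valko, M., and Munos, R. (2020), ``Taylor expansion policy optimization,'' \textit{International Conference on Machine Learning}.
\bibitem[Tennenholtz et~al.(2020)]{tennenholtz2020} Tennenholtz, G., Shalit, U., and Mannor, S. (2020), ``Off-policy evaluation in partially observable environments,'' \textit{AAAI Conference on Artificial Intelligence}, 34.
\bibitem[Uehara and Sun(2022)]{uehara2022} Uehara, M. and Sun, W. (2022), ``Pessimistic model-based offline reinforcement learning under partial coverage,'' \textit{International Conference on Learning Representations}.
\bibitem[Wang et~al.(2024)]{wang2024} Wang, D., Shi, C., Luo, S., and Sun, W.~W. (2024), ``Pessimistic causal reinforcement learning with mediators for confounded offline data,'' arXiv:2403.11841.
\bibitem[Wang et~al.(2021)]{wang2021} Wang, L., Yang, Z., and Wang, Z. (2021), ``Provably efficient causal reinforcement learning with confounded observational data,'' \textit{Advances in Neural Information Processing Systems}, 34.
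\bibitem[Zhang and Jiang(2025)]{zhang2025} Zhang, Y. and Jiang, N. (2025), ``Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs,'' \textit{International Conference on Learning Representations}.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm:structure}}\label{pf:structure}
The pair $\bar X_t=(X_t,Z_t)$ is a Markov chain both offline and under $\pi$. By adding unreachable states we may assume that it has exactly $\bar d$ states. Let $\rho$ be its initial distribution. Let $(P_0,r_0)$ and $(P_1,r_1)$ be its transition matrix and mean reward vector, offline and under $\pi$ respectively. Put $P_z=(1-z)P_0+zP_1$ and $r_z=(1-z)r_0+zr_1$.

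\medskip\noindent\textbf{\textit{Step 1. Identification.}}
Condition on all variables, hidden or not, generated before $M_t$. Then $\xi_t$ has mean zero. By Assumption \ref{as:overlap} and convexity, its second moment is at most $\chi$. Weighting by $1+\xi_t$ gives $M_t$ its distribution under $\pi$, and $A_t$ has no other influence on $(R_t,\bar X_{t+1})$. Weighting by $1+z\xi_t$ therefore replaces $(P_0,r_0)$ by $(P_z,r_z)$. Iterating gives the polynomial identity
\begin{equation}\label{eq:ident}
\sum_lz^l\,\E[R_te_l(t)]=\rho^\top P_z^tr_z .
\end{equation}
Since $\|P_z\|_\infty\le1+2|z|$, the Neumann series for $(I-\zeta P_z)^{-1}$ converges uniformly on a complex neighborhood of $0$. Hence the rational function
\[
V(z)=(1-\zeta)\rho^\top(I-\zeta P_z)^{-1}r_z
\]
has Taylor coefficients $c_l(\zeta)$. Also $V(1)=J_\zeta(\pi)$.

\medskip\noindent\textbf{\textit{Step 2. Positivity.}}
Given $\bar X_t$, the pair $(S_t,C_t)$ has the same law in both processes and determines $Z_{t+1}$. Assumption \ref{as:weak} thus gives $\Lambda^{-1}P_0\le P_1\le\Lambda P_0$ entrywise. It follows that $P^+=(\Lambda P_1-P_0)/\eps$ and $P^-=(\Lambda P_0-P_1)/\eps$ are stochastic matrices, and
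\[
P_z=\theta P^++(1-\theta)P^-,\qquad\theta=\frac{1+\eps z}{2+\eps},\qquad1-\theta=\frac{\Lambda(1-\eps z/\Lambda)}{2+\eps}.
\]
For a set $U$ of states, let $P^U$ take its rows in $U$ from $P^+$ and its other rows from $P^-$. This matrix is stochastic, so $\det(I-\zeta P^U)>0$. For $f\in[0,1]^{\bar d}$ define
\[
\Phi_f(P)=-\det\begin{pmatrix}I-\zeta P&(1-\zeta)f\\ \rho^\top&0\end{pmatrix}
=\det(I-\zeta P)\,(1-\zeta)\rho^\top(I-\zeta P)^{-1}f .
\]
Then $0\le\Phi_f(P^U)\le\det(I-\zeta P^U)$. Both $\Phi_f(P)$ and $\det(I-\zeta P)$ are affine in each row of $P$. Therefore
\[
\Phi_f(P_z)=\sum_U\theta^{|U|}(1-\theta)^{\bar d-|U|}\Phi_f(P^U),
\]
and the same expansion holds for $\det(I-\zeta P_z)$. The weight of $U$ is a positive multiple of $\psi_{|U|}(z)$, and $\psi_i(0)=1$. Dividing both expansions by $\det(I-\zeta P_0)$ gives
\begin{equation}\label{eq:ratio}
(1-\zeta)\rho^\top(I-\zeta P_z)^{-1}f=\frac{\sum_i\nu_i(f)\psi_i(z)}{\sum_i\mu_i\psi_i(z)},
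\qquad\sum_i\mu_i=1,\quad0\le\nu_i(f)\le\mu_i .
\end{equation}
Taking $\nu_i=\nu_i(r_0)$ and $\nu_i'=\nu_i(r_1)$ yields $V=G/D$, which proves the theorem. \qed

Note that $\psi_i(1)=\Lambda^{2i-\bar d}$. Applying \eqref{eq:ratio} to an indicator $f$ shows that visitation probabilities at $z=0$ and $z=1$ differ by a factor of at most $\Lambda^{2\bar d}$. This is the classical perturbation bound mentioned in Section \ref{sec:lower}.

\section{Proof of Theorem \ref{thm:eval}}\label{pf:eval}
The proof has four steps. We bound the error of the estimated coefficients, prove that the extrapolation is stable, and then treat the two cases of Algorithm \ref{alg:eval}.

\medskip\noindent\textbf{\textit{Step 1. Coefficients.}}
The two terms of $e_l(t)=e_l(t-1)+\xi_te_{l-1}(t-1)$ are orthogonal, because $\xi_t$ is a martingale difference. Hence $\E e_l(t)^2\le\E e_l(t-1)^2+\chi\E e_{l-1}(t-1)^2$, and by induction
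\begin{equation}\label{eq:moment}
\E e_l(t)^2\le\binom{t+1}{l}\chi^l .
\end{equation}

\begin{lemma}\label{lem:coef}
If $(1-\zeta)^{-1}\le h$ and $\zeta^T\le1/N$, then
\[
\E\sum_{l\le k}|\hat c_l(\zeta)-c_l(\zeta)|\le2N^{-1/2}(1+\sqrt{\chi h})^k .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:moment},
\[
(1-\zeta)\sum_t\zeta^t\,\E e_l(t)^2\le\chi^l(1-\zeta)\sum_t\zeta^t\binom{t+l}{l}\le(\chi h)^l .
\]
By the Cauchy--Schwarz inequality, $\hat c_l$ has variance at most $(\chi h)^l/N$ and bias at most $\zeta^{T/2}(\chi h)^{l/2}$. Now sum over $l\le k$.
\end{proof}

\noindent\textbf{\textit{Step 2. Extrapolation.}}

\begin{lemma}\label{lem:extrap}
Let $\Delta=\sum_{l\le k}|\hat c_l(\zeta)-c_l(\zeta)|$. Every solution of \eqref{eq:lp} satisfies
\[
|\hat J_\zeta-J_\zeta(\pi)|\le\Lambda^{4\bar d}\big[2\Delta+3\,\Prob\{\Bin(2\bar d,\eps/\Lambda)\ge k\}\big].
\]
\end{lemma}
\begin{proof}
Let $V=G/D$ be as in Theorem \ref{thm:structure}, and let $\hat V=\sum_{l\le k}\hat c_lz^l$. The seminorm $\|\cdot\|_{[k]}$ is submultiplicative. Every denominator in $\cR$ has seminorm at most $\Lambda^{\bar d}$, and its value at $1$ is at least $\Lambda^{-\bar d}$. By optimality,
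\[
\|\hat D\hat V-\hat G\|_{[k]}\le\|D\hat V-G\|_{[k]}=\|D(\hat V-V)\|_{[k]}\le\Lambda^{\bar d}\Delta .
\]
Hence $\|\hat DV-\hat G\|_{[k]}\le2\Lambda^{\bar d}\Delta$. The polynomial $Q=G\hat D-\hat GD=D(\hat DV-\hat G)$ therefore has $\|Q\|_{[k]}\le2\Lambda^{2\bar d}\Delta$.

To bound its remaining coefficients, use the constraints of $\cR$ to write
\[
Q=\sum_{i,j}\mu_i\hat\mu_j\,\psi_i\psi_j\,(x_{ij}+y_{ij}z),\qquad|x_{ij}|\le1,\quad|y_{ij}|\le2 .
\]
The coefficients of $Q$ are thus bounded in absolute value by those of $(1+2z)(1+\eps z)^{2\bar d}$. Those of degree above $k$ have absolute sum at most
\[
3\sum_{l\ge k}\binom{2\bar d}{l}\eps^l=3\Lambda^{2\bar d}\,\Prob\{\Bin(2\bar d,\eps/\Lambda)\ge k\}.
\]
Finally, $|\hat J_\zeta-J_\zeta(\pi)|=|Q(1)|/\{D(1)\hat D(1)\}\le\Lambda^{2\bar d}|Q(1)|$.
\end{proof}

\noindent\textbf{\textit{Step 3. The case $\bar d\le\eps H$.}}
Here $K=\eps\bar d\le H$. Let $\varphi(x)=\Prob\{\Bin(v,x)\ge u\}$. Expanding the binomial probabilities gives $\sum_i|\omega_i|\le\sum_j\binom vj2^{v-j}=3^v$. Moreover,
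\[
J(\pi)-\sum_{i=u}^v\omega_i\frac{1-\gamma}{1-\gamma^{i+1}}J_{\gamma^{i+1}}(\pi)
=\sum_{t\ge0}(\gamma^t-\gamma^{t+1})\{1-\varphi(\gamma^t)\}\,\E^\pi R_t .
\]
Since $1-\varphi$ is nonincreasing, the right side lies between $0$ and $\int_0^1(1-\varphi)=u/(v+1)\le\delta$.

For $i\ge u$ we have $\gamma^{i+1}\le e^{-(u+1)/H}\le\{1+(u+1)/H\}^{-1}$. Lemma \ref{lem:coef} therefore applies to each discount factor used, with $h=1+H/(u+1)$. As $\max\{1,\delta K\}\le u+1\le2H$, we have $h\le6H/(1+\delta K)$. Markov's inequality gives $\Prob\{\Bin(2\bar d,\eps/\Lambda)\ge k\}\le2^{-k}e^{2K}$, and $3^v\Lambda^{4\bar d}\le e^{5.1K}$. Combining these bounds with Lemmas \ref{lem:coef} and \ref{lem:extrap},
\[
\E|\hat J(\pi)-J(\pi)|\le\delta+3\cdot2^{-k}e^{7.1K}+4e^{5.1K}N^{-1/2}(1+\sqrt{\chi h})^k .
\]
The second term is at most $\delta$ because $e^{7.1}<2^{11}$. The third is at most $\delta$ when $N\ge N_\delta$.

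\medskip\noindent\textbf{\textit{Step 4. The case $\bar d>\eps H$.}}
Here $K=\eps^2H$. The variables $\xi_t'=P_1(\bar X_t,\bar X_{t+1})/P_0(\bar X_t,\bar X_{t+1})-1$ are martingale differences of the offline chain, and $|\xi_t'|\le\eps$. For $\|f\|_\infty\le1$,
\[
\rho^\top P_z^tf=\E\Big[f(\bar X_t)\prod_{j<t}(1+z\xi_j')\Big].
\]
By the argument for \eqref{eq:moment}, the coefficient of $z^l$ is at most $\binom tl^{1/2}\eps^l$ in absolute value. Apply this to $f=r_0$ and $f=r_1-r_0$. For $t<T_0$, the terms of \eqref{eq:ident} of degree above $k$ then contribute, at $z=1$, at most
\[
2\sum_{l\ge k}\binom tl^{1/2}\eps^l\le2\Big(\sum_{l\ge k}4^{-l}\Big)^{1/2}(1+4\eps^2)^{t/2}\le3\cdot2^{-k}e^{2\eps^2T_0}\le\delta .
\]
Cutting the trajectories adds bias at most $\gamma^{T_0}\le\delta$. By \eqref{eq:moment}, the variance of $\hat J(\pi)$ is at most
\[
\frac{k+1}N\sum_{l\le k}\frac{(\chi T_0)^l}{l!}\le\frac{k+1}N\,e^k(1+\chi T_0/k)^k .
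\]
We have $T_0\le3H\ln(1/\delta)$ and $(1+K)\ln(1/\delta)\le k\le C(1+K)\ln(1/\delta)$. The variance is therefore at most $\delta^2$ when $N\ge N_\delta$. \qed

\section{Proof of Theorem \ref{thm:regret}}\label{pf:regret}
For $p\in\cP$, consider the true system with $p_m$ replaced by $p$. Let $J_p$ be its value, and let $\Prob_p$ be the law of one offline trajectory of length $T$, including the hidden variables. Write $\Prob=\Prob_{p_m}$. Let $\Hel$ be the $L_2$ distance between square roots of densities, so that $\TV\le\Hel$.

\medskip\noindent\textbf{\textit{Step 1. Plausible kernels.}}
All factors other than the mediator densities cancel in the likelihood ratio of $\Prob_p$ to $\Prob$. Hence
\[
\E e^{\ell(p)-\ell(p_m)}\le1,\qquad\E e^{\{\ell(p)-\ell(p_m)\}/2}\le e^{-N\Hel^2(\Prob_p,\Prob)/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ every $p\in\cP$ satisfies
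\[
\ell(p)-\ell(p_m)\le\min\{\iota,\ 2\iota-N\Hel^2(\Prob_p,\Prob)\}.
\]
On this event $p_m\in\hat\cP\subseteq\cP_0$, where $\cP_0=\{p\in\cP:\Hel^2(\Prob_p,\Prob)\le3\iota/N\}$ is nonrandom.

\medskip\noindent\textbf{\textit{Step 2. Evaluation under a plausible kernel.}}
Fix $p\in\cP_0$ and $\pi\in\Pi$. If a block were drawn from $\Prob_p$, Theorem \ref{thm:eval} and Markov's inequality would put its estimate within $24\delta$ of $J_p(\pi)$ with probability at least $7/8$. The actual law of the block differs from that law by at most $\sqrt{3\iota/B}\le1/8$ in total variation. Each block is thus accurate with probability at least $3/4$, independently of the others. By Hoeffding's inequality, the median fails with probability at most $e^{-B/8}\le e^{-\iota}$. So with probability at least $1-\alpha/4$,
\[
|\tilde J_p(\pi)-J_p(\pi)|\le24\delta\qquad\text{for all }p\in\cP_0,\ \pi\in\Pi .
\]
On both events,
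\[
J(\hat\pi)\ge\min_{p\in\hat\cP}\tilde J_p(\hat\pi)-24\delta\ge\min_{p\in\hat\cP}\tilde J_p(\pi)-24\delta\ge\min_{p\in\cP_0}J_p(\pi)-48\delta .
\]
This proves the claim for $\cP=\{p_m\}$.

\medskip\noindent\textbf{\textit{Step 3. Coverage.}}
Fix $p\in\cP_0$ and let $g(s,a)=\TV\{p(\bullet|s,a),p_m(\bullet|s,a)\}$. For $t<T$, let $\mu$ and $\mu'$ be the laws of $(S_t,A_t)$ under $\Prob$ and $\Prob_p$. By the triangle and data-processing inequalities,
\[
(\E_\mu g^2)^{1/2}\le\Hel(\mu\otimes p_m,\mu\otimes p)\le\Hel(\mu\otimes p_m,\mu'\otimes p)+\Hel(\mu',\mu)\le2\Hel(\Prob,\Prob_p).
\]
Averaging over $t$ gives $\E_{\rho^\cD}g^2\le12\iota/N$. Now couple the runs of $\pi$ under the two kernels. They first differ at time $t$ with probability at most $\E^\pi g(S_t,A_t)$, and their normalized returns then differ by at most $\gamma^t$. Therefore
\[
|J_p(\pi)-J(\pi)|\le H\,\E_{\rho^\pi}g\le H\sqrt{12\,\Gamma_\pi\,\iota/N},
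\]
which completes the proof. \qed

\section{Proof of Theorem \ref{thm:law}}\label{pf:law}
Note that $\chi H/K\ge1$. The upper bound follows from Theorem \ref{thm:regret} with $|\Pi|=2$, $\cP=\{p_m\}$, $\alpha=1/4$ and $\delta=1/800$.

For the lower bound, Step 1 sets up tools that are also used for Theorem \ref{thm:memory}. Step 2 defines two systems, Step 3 separates their optimal decisions, and Step 4 shows that their offline data are nearly identical.

\medskip\noindent\textbf{\textit{Step 1. Tools.}}

\begin{lemma}\label{lem:twopoint}
Suppose two models satisfy Assumptions \ref{as:model}--\ref{as:weak} with the same $p_m$, and their values satisfy $J_+(\pi)+J_-(\pi)=1$ for every policy. Suppose two policies with memory $w$ satisfy $\max_iJ_+(\pi_i)+\max_iJ_-(\pi_i)\ge9/8$. If the laws of one infinite logged trajectory are within $\beta$ in total variation, then $N_w^*\ge1/(2\beta)$.
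\end{lemma}
\begin{proof}
The two regrets of any policy sum to at least $1/8$, so no policy has regret below $1/16$ in both models. Success with probability $3/4$ in both forces the laws of the datasets to be at distance at least $1/2$. This distance is at most $N\beta$.
\end{proof}

Let actions and mediators lie in $\{0,1\}$. Let $M_t\ne A_t$ with probability $q<1/2$, where $(1-2q)^2=\chi/(4+\chi)$. The two $\chi^2$-divergences then equal $(1-2q)^2/\{q(1-q)\}=\chi$. The behavior policy always takes action $0$, and $C_t=X_t$.

Put $b=\eps/3$. Since $\chi\ge\eps^2$, we have $b\le1-2q$. As part of each transition, the system draws a hidden sign $\eta_t\in\{\pm1\}$ with
\begin{equation}\label{eq:sign}
\E(\eta_t|M_t)=b\,(M_t-q)/(1-2q).
\end{equation}
The transition will depend on $M_t$ only through $\eta_t$. Under action $a$ this sign has mean $ab$. Its probabilities under the two actions differ by a factor of at most $1/(1-b)\le1+\eps$, so Assumption \ref{as:weak} holds. Offline, the signs are independent and uniform, and \eqref{eq:sign} has variance $b^2/\chi$.

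An \emph{amplifier of width $L$} adds incoming signs to a counter that starts at $0$. When the counter reaches $\pm L$, the amplifier outputs its sign and resets. It has $2L-1$ states. The inputs used for one output form a \emph{window}.

\begin{lemma}\label{lem:amp}
If the inputs are independent with mean $x\in[0,1)$, the outputs are independent of each other and of the window lengths. Each has mean $\tanh(L\artanh x)$ and equals $-1$ with probability at most $e^{-2L\artanh x}$. The mean window length is at most $L^2$.
\end{lemma}
\begin{proof}
Windows are independent and identically distributed. Reversing all signs maps a window ending at $L$ to one of the same length ending at $-L$, and multiplies its probability by $\{(1-x)/(1+x)\}^L=e^{-2L\artanh x}$. This gives the claims about the outputs. For $x>0$, Wald's identity gives mean length $L\tanh(L\artanh x)/x\le L^2$. For $x=0$ the mean length is $L^2$.
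\end{proof}

\noindent\textbf{\textit{Step 2. The systems.}}
Set
\[
n=\lfloor10^{-6}K\rfloor,\qquad j=\lceil n/32\rceil,\qquad L=\lceil9/\eps\rceil,\qquad\lambda=100nL^2/H .
\]
We may assume $n\ge160$. Since $L\le10/\eps$, we have $\lambda\le10^4n/(\eps^2H)\le1$.

The observed state is constant. The hidden system consists of an amplifier of width $L$ fed by the $\eta_t$, and an urn of $n$ signs, initially independent and uniform. Each output of the amplifier, with probability $\lambda$, overwrites a uniformly chosen entry of the urn. At the end of every step, the system stops with probability $1/H$. Let $\tau\ge1$ be the number of steps taken, and let $U\in\{\pm1\}^n$ be the final urn.

The reward is $1/2$ before time $\tau$. In system $\sigma\in\{\pm1\}$, all later rewards equal $1$ with probability $\{1+\sigma F(U)\}/2$, and otherwise they all equal $0$. Here $F:\{\pm1\}^n\to[-1,1]$ is a symmetric function chosen in Step 3. By symmetry, the system needs to store only the number of positive entries. It thus has $(2L-1)(n+1)+2\le20(n+1)/\eps\le d$ states. For every policy,
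\begin{equation}\label{eq:value}
J_\sigma(\pi)=\tfrac12+\tfrac\sigma2\,\E^\pi[\gamma^\tau F(U)],
\end{equation}
and the expectation does not depend on $\sigma$.

\medskip\noindent\textbf{\textit{Step 3. The payoff function.}}
Let $\pi_1$ always take action $1$, and put $\nu(x)=\E^{\pi_1}[\gamma^\tau\mathbb I(U=x)]$. This measure has mass $\gamma/(1+\gamma)\ge1/3$.

Under $\pi_1$, the expected time until a given entry is overwritten is at most $nL^2/\lambda=H/100$. The system stops before then with probability at most $1/100$. Since $Lb\ge3$, Lemma \ref{lem:amp} shows that an overwritten entry is negative with probability at most $e^{-6}$. Each entry of $U$ is therefore negative with probability at most $1/200+e^{-6}<0.01$. Let $\mathcal G=\{x:\sum_ix_i\ge n/2\}$. Markov's inequality gives $\Prob^{\pi_1}(U\notin\mathcal G)\le0.04$, so $\nu(\mathcal G)>0.29$. By Hoeffding's inequality, the uniform measure of $\mathcal G$ is at most $e^{-n/8}$.

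In this paragraph, norms refer to the uniform measure on $\{\pm1\}^n$. We use the fact that a polynomial $g$ of degree at most $l$ satisfies $\|g\|_2\le e^l\|g\|_1$ \citep[Theorem 9.22]{odonnell2014}. Let $g$ have degree below $j$, hence at most $n/32$. If $\|g\|_1>2$, then $\|2^n\nu-g\|_1>1$. Otherwise, the Cauchy--Schwarz inequality gives $\|g\,\mathbb I_{\mathcal G}\|_1\le2e^{n/32-n/16}<0.02$, so $\|2^n\nu-g\|_1>0.27$. By the Hahn--Banach theorem, there is $F$ such that
\[
|F|\le1,\qquad\sum_xF(x)\nu(x)\ge1/4,\qquad F\text{ has no Fourier coefficients of degree below }j .
\]
As $\nu$ is exchangeable, averaging over permutations makes $F$ symmetric and preserves these properties.

By \eqref{eq:value}, $J_+(\pi_1)\ge5/8$. Let $\pi_2$ always take action $0$. Under $\pi_2$ the urn is uniform given $\tau$, so $J_-(\pi_2)=1/2$. The conditions on values in Lemma \ref{lem:twopoint} hold.

\medskip\noindent\textbf{\textit{Step 4. The offline data.}}
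A logged trajectory consists of the mediators, the time $\tau$ and the final reward. Mediators from time $\tau$ on carry no information. The total variation distance between the two systems is therefore $\E|f|$, where $f=\E[F(U)\mid\tau,M_0,\dots,M_{\tau-1}]$.

Fix $\tau=t$, which is independent of the signs and the overwriting choices. Let $g(\eta)=\E[F(U)\mid\eta]$, where $\eta=(\eta_0,\dots,\eta_{t-1})$ is uniform on $\{\pm1\}^t$.

Condition on the endpoints of the completed windows and on all overwriting choices. Each entry of $U$ then has its own \emph{source}, which is either a completed window or its initial sign. Reversing the signs in one source preserves the conditional law and flips only that entry. Every Fourier character in $F$ involves at least $j$ entries. Consequently,
\begin{equation}\label{eq:flip}
\begin{gathered}
F(U)\text{ is conditionally orthogonal to every bounded variable that is}\\
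\text{invariant under the reversal of each source, with at most $j-1$ exceptions.}
\end{gathered}
\end{equation}

We use \eqref{eq:flip} twice. First, a product of fewer than $j$ of the $\eta_i$ meets fewer than $j$ sources. Hence $g$ has no Fourier coefficients of degree below $j$.

Second, let $U'$ be another urn, driven by the same $\eta$ but with independent initial signs and overwriting choices. Then $\E g^2=\E[F(U)F(U')]$. Condition also on the choices for $U'$. By \eqref{eq:flip}, the conditional expectation vanishes unless at least $j$ of the source windows of $U$ are also written to the second urn. There are at most $n$ such windows, and each is written independently with probability $\lambda$. Thus
\[
\E g^2\le\binom nj\lambda^j\le(32e\lambda)^j .
\]

Write $g=\sum_I\hat g(I)\prod_{i\in I}\eta_i$. Then $f=\sum_I\hat g(I)\prod_{i\in I}\E(\eta_i|M_i)$. These products are orthogonal, with second moments $(b^2/\chi)^{|I|}$. Since $b^2/\chi\le1$ and only $|I|\ge j$ occurs,
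\[
\E(f^2\mid\tau=t)\le\Big(\frac{32e\lambda b^2}{\chi}\Big)^j
\le\Big(\frac{10^5n}{\chi H}\Big)^j\le\Big(\frac K{10\chi H}\Big)^j\le(1+\chi H/K)^{-j}.
\]
Lemma \ref{lem:twopoint} gives $N_1^*\ge\frac12(1+\chi H/K)^{j/2}$. As $j\ge\max\{5,cK\}$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:memory}}\label{pf:memory}
The upper bound follows from Theorem \ref{thm:regret} as before, because $K\le\eps dw$. For the lower bound we may assume $w\le d^2$, since $N_w^*$ is nondecreasing in $w$ and the minimum in the theorem equals $d$ at $w=d^2$. We keep the mediator, behavior policy and hidden signs of Supplementary \ref{pf:law}. Set
\begin{gather*}
W=\Big\lfloor\frac{w-2}4\Big\rfloor\ge\frac w9,\qquad
L=\Big\lceil\frac{3\ln(\eps dw)}{\eps W}\Big\rceil,\qquad
n=\Big\lfloor\frac d{240L}\Big\rfloor,\\
\kappa=\frac1{100nW^2},\qquad\lambda=\frac{200nL^2}{\kappa H}.
\end{gather*}
Since $\eps d$ is large, $c\min\{d,\eps dw/\ln(\eps dw)\}\le n\le\eps dw$ and $n\ge1$. Using $n,L\le d$, $W\le d^2$ and $H\ge d^{40}$, we obtain $\lambda\le1$ and
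\begin{equation}\label{eq:small}
\sqrt\lambda/\kappa\le d^{10}H^{-1/2}\le H^{-1/4}.
\end{equation}

\noindent\textbf{\textit{Step 1. The systems.}}
The system runs through $n$ stages. At the start of stage $i$ it draws a uniform secret sign $s_i$. A stage consists of rounds, during which an amplifier of width $L$ reads the $\eta_t$. After each output $Y$, the system tosses a hidden coin with success probability $\lambda$. At the first success of a round it stores $s_iY$. At the second it shows the stored sign, called a \emph{clue}, in the next observed state, and the round ends. After each round the stage ends with probability $\kappa$, and this is also shown.

After stage $n$ the observed state announces a final phase. In this phase the hidden signs have conditional mean $b(M_t-1/2)/(1-2q)$. Their mean is $b/2$ under action $1$ and $-b/2$ under action $0$, so Assumption \ref{as:weak} still holds. An amplifier of width $L^*=\lceil18/\eps\rceil$ produces one output $Y^*$, and the system stops. Let $\tau$ be the number of steps taken. The reward is $1/2$ before time $\tau$. In system $\sigma$, all later rewards are $1$ if $Y^*=\sigma\prod_is_i$, and $0$ otherwise. Thus
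\[
J_\sigma(\pi)=\tfrac12+\tfrac\sigma2\,\E^\pi\Big[\gamma^\tau Y^*\prod_is_i\Big],
\]
where the expectation does not depend on $\sigma$.

During the stages, the system stores the stage number, the current secret, the product of earlier secrets, a register with three values, the counter, and one of five display symbols. This takes at most $120nL\le d/2$ states. The final phase and the two absorbing states take at most $20L^*\le d/2$ states.

\medskip\noindent\textbf{\textit{Step 2. Two policies.}}
Policy $\pi_1$ takes action $1$ during the stages. It sums the clues of the current stage in a counter that freezes at $\pm W$. When the stage ends, it guesses that $s_i$ is the sign of the counter, with ties broken as $+1$, and resets the counter. It also stores the product of its guesses. In the final phase it takes action $1$ if this product is positive, and action $0$ otherwise. This uses $2(2W+1)\le w$ internal states. Policy $\pi_2$ is the same with the final action reversed.

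Apply Lemma \ref{lem:amp} first to the system's amplifier and then to the policy's counter. The counter reaches the wrong barrier with probability at most $e^{-2WLb}\le(\eps dw)^{-2}$. The stage ends before the counter freezes with probability at most $\kappa W^2$. All guesses are therefore correct with probability at least $0.98$. The final amplifier disagrees with the product of the guesses with probability at most $e^{-6}$. Also,
\[
\E^{\pi_1}\tau\le\frac{2nL^2}{\kappa\lambda}+(L^*)^2\le\frac H{50},
\]
so $\E^{\pi_1}(1-\gamma^\tau)\le0.02$. It follows that $J_+(\pi_1)\ge0.95$, and by symmetry $J_-(\pi_2)\ge0.95$.

\medskip\noindent\textbf{\textit{Step 3. The offline data.}}
Reveal all the $\eta_t$ to the learner, which can only increase the total variation distance. This distance then equals the expected absolute value of the conditional mean of $\prod_is_i$, given everything revealed except the final reward. Offline, the stages and their secrets are independent, and the final phase is independent of them. The distance is therefore $\beta^n$, where $\beta$ is the total variation distance between the laws of the record of one stage given $s_i=1$ and given $s_i=-1$.

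The number of rounds in a stage has mean $1/\kappa$. It is independent of the secret and of the rounds, which are independent given the secret. Hence $\beta$ is at most $1/\kappa$ times the corresponding distance for one round.

Let $\Delta$ be the number of windows in a round, so that $\Prob(\Delta=l)=(l-1)\lambda^2(1-\lambda)^{l-2}$ for $l\ge2$. Given $\Delta$ and the signs and mediators of the round, the stored output is uniform among the first $\Delta-1$ outputs. The clue therefore has conditional mean $s_i\bar Y$, where $\bar Y$ is their average. These outputs are independent uniform signs, independent of $\Delta$. The distance for one round is thus
\[
\E|\bar Y|\le\{\E(\Delta-1)^{-1}\}^{1/2}=\sqrt\lambda .
\]
By \eqref{eq:small}, $\beta\le H^{-1/4}$. Lemma \ref{lem:twopoint} gives $N_w^*\ge H^{n/4}/2$, which proves the theorem. \qed

\end{document}
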